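\documentclass[prx,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The sharp cost of learning stabilizer codes from single-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generators of an unknown stabilizer code can be learned by measuring noisy codewords one at a time. We determine how many copies this takes in the worst case, including the leading constant. For $n$-qubit codes with generators of weight at most $w$, where $w\to\infty$ and $w=o(\log n)$, the answer is $(1+o(1))\,3^w w\ln n/C$. Here $C$ is the capacity of the binary symmetric channel that depolarizing noise induces on a weight-$w$ parity. Random product measurements achieve this number, and no protocol does better, even with adaptively chosen measurements that entangle all qubits of a copy. For fixed $w\ge2$ our bounds agree up to an absolute constant. For codes with $n^{o(1)}$ generators we obtain a finer result: up to a relative error exponentially small in $w$, adaptivity replaces the factor $w$ by exactly $w-1$, and two rounds of product measurements achieve this.
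\end{abstract}

\maketitle

\section{Introduction}

A stabilizer code is specified by commuting Pauli operators whose common $+1$ eigenspace is the codespace \cite{gottesman}. In surface codes and other quantum low-density parity-check (qLDPC) codes \cite{breuckmann,bravyi}, each of these generators acts on few qubits. Recovering the generators from measured codewords tells us which code a device implements.

For general stabilizer states, the cost of learning is linear in the number of qubits $n$. This is achieved by Bell measurements on pairs of copies \cite{montanaro} and by adaptive single-copy measurements \cite{bittel}. Stabilizer groups that are not maximal are studied in \cite{hec,cho}. Sparsity lowers the cost. Product measurements learn a $d$-regular graph state from $O(d^2\log n)$ copies \cite{ot}. For sparse graphs this is optimal among nonadaptive Pauli measurements, although adaptivity helps on some families \cite{defrancesco}.

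Leitch, Tirukkovalluri and Ouyang \cite{lto} considered all codes with $g$ generators of weight at most $w$. Their Theorem~1 finds the generators from $2A\ln g$ product measurements, where $A=\Theta(n^w)$ for fixed $w$. Classical shadows and overlapping tomography \cite{hkp,cw} already give a much better bound. Estimating every low-weight Pauli operator takes $O(3^ww\log n/\eta^2)$ copies, where $\eta$ is the expectation value of a noisy weight-$w$ generator. This leaves open the true cost of learning a code, and how much of it adaptive or entangling measurements can save.

We answer both questions. Section~\ref{sec:results} defines the problem, and Sections~\ref{sec:alg1} and \ref{sec:alg2} describe two algorithms that use product measurements. Theorems~\ref{th:one} and \ref{th:two} bound the number of copies they need. Our main result, Theorem~\ref{th:lower}, bounds the success probability of every single-copy protocol. Corollary~\ref{cor:sharp} shows that these bounds meet, with the same leading constant, as $w$ grows. All proofs are in Section~\ref{sec:proofs}.

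\section{Main Results}\label{sec:results}

We begin with the learning problem and the noise model.

\begin{definition}\label{def:problem}
An instance consists of an $n$-qubit stabilizer group $\cS$, generated by at most $g$ operators of weight at most $w$, and a stabilizer state $\ket\psi$ in its codespace. Every Pauli operator of weight at most $w$ that stabilizes $\ket\psi$ is assumed to lie in $\cS$. A protocol knows $n$, $w$, $g$ and the noise rate, receives $N$ noisy copies of $\ket\psi$, and succeeds if it outputs a generating set of $\cS$.
\end{definition}

The assumption is automatic when the code distance exceeds $w$. In general it loses nothing: further low-weight stabilizers of $\ket\psi$ cannot be told apart from generators, so we count them as generators. One may always take $g=n$.

\begin{definition}
A single-copy protocol applies an arbitrary $n$-qubit POVM to each copy and keeps only the classical outcome. The POVM may depend on earlier outcomes. If it does not, the protocol is nonadaptive.
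\end{definition}

As in \cite{lto}, each qubit independently suffers each of the errors $X,Y,Z$ with probability $p/2$, where $0\le p<1/2$. This multiplies the expectation of a weight-$k$ Pauli operator by $(1-2p)^k$. Put $\eta=(1-2p)^w$ and
\begin{equation}\label{eq:C}
C=\frac{(1+\eta)\ln(1+\eta)+(1-\eta)\ln(1-\eta)}{2}=\sum_{r\ge2\text{ even}}\frac{\eta^r}{r(r-1)}.
\end{equation}
This is the capacity, in nats, of a binary symmetric channel with flip probability $(1-\eta)/2$. It satisfies $\eta^2/2\le C\le\eta^2\ln2$. A \emph{candidate} is a nonidentity Pauli operator of weight at most $w$, with a sign $\pm$. There are $2A$ candidates, where
\begin{equation}
A=\sum_{k=1}^w\binom nk3^k\le(3n)^w .
\end{equation}
For $x\ge1$ and $0<\delta<1$, define
\begin{equation}
\tau(x,\delta)=\frac1C\left(\sqrt{\ln(4x/\delta)}+\sqrt{\ln(2g/\delta)}\right)^2 .
\end{equation}

\subsection{Algorithm 1 Summary}\label{sec:alg1}

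The algorithm has parameters $(x,\delta)$ and uses $N=\lceil3^w\tau(x,\delta)\rceil$ copies. Measure every qubit of every copy in an independent, uniformly random basis $X$, $Y$ or $Z$. A candidate $P$ is \emph{visible} in copy $t$ if the bases agree with $P$ on its support. In that case let $y_t(P)=\pm1$ be the observed value of $P$, and otherwise let $y_t(P)=0$. We say that $P$ \emph{passes} if
\begin{equation}\label{eq:test}
\Lambda(P):=\prod_{t=1}^N\bigl(1+\eta\,y_t(P)\bigr)\ge\frac{2x}{g}.
\end{equation}
Output all candidates that pass. This is a likelihood-ratio test on the usual classical-shadow data, and it takes $O(wNA)$ arithmetic operations.

\subsection{Algorithm 2 Summary}\label{sec:alg2}

Run Algorithm 1 with parameters $(gw^2A/n,\delta/2)$. Join two candidates in its output if their supports intersect, and choose one representative from each connected component. The representatives have disjoint supports, so a single product basis makes all of them visible. Measure $\lceil\tau(n,\delta/2)\rceil$ new copies in this basis, and apply the test \eqref{eq:test} with $x=n$ to the new data. Output every component whose representative passes.

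\subsection{Bound on the Number of Stabilizer States}

Both algorithms rest on the following estimate.

\begin{lemma}\label{lem:test}
Suppose a candidate $P$ is visible in each of $N$ copies independently with probability at least $\pi$, where $N\pi\ge\tau(x,\delta)$. If $P\notin\cS$, it passes with probability at most $\delta/(4x)$. If $P\in\cS$, it fails to pass with probability at most $\delta/(2g)$.
\end{lemma}

\begin{theorem}\label{th:one}
Algorithm 1 with parameters $(A,\delta)$ succeeds with probability at least $1-\delta$, using
\begin{equation}
N=\left\lceil\frac{3^w}{C}\left(\sqrt{\ln(4A/\delta)}+\sqrt{\ln(2g/\delta)}\right)^2\right\rceil
\end{equation}
copies.
\end{theorem}

\begin{theorem}\label{th:two}
Algorithm 2 succeeds with probability at least $1-\delta$, using $\lceil3^w\tau(gw^2A/n,\delta/2)\rceil+\lceil\tau(n,\delta/2)\rceil$ copies.
\end{theorem}

\noindent\textbf{Example: a bivariate bicycle code.} The $[[144,12,12]]$ code \cite{bravyi} has $w=6$, $g=132$ and $A\approx8.2\times10^{12}$. The bound $2A\ln g$ of \cite{lto} is about $8\times10^{13}$. With $p=10^{-3}$ and $\delta=1/g$, Theorem~\ref{th:one} uses fewer than $10^5$ copies.

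\subsection{Bound on the Probability of Success}

We now bound what any protocol can achieve. Let
\begin{equation}
\beta_w=7\,(2/3)^{w/2}.
\end{equation}

\begin{theorem}\label{th:lower}
Let $n\to\infty$, and let $w\ge2$ and $p$ satisfy $\ln(3^w/\eta)=o(\ln n)$. For every single-copy protocol that uses $N$ copies, there is an instance with one generator on which
\begin{equation}\label{eq:lower}
\Pr(\mathrm{success})\le(1+\beta_w)\,\frac{NC}{3^w(w-1)\ln n}+o(1).
\end{equation}
For nonadaptive protocols, the same holds with $w-1$ replaced by $w$.
\end{theorem}

Let $N^*$ be the least number of copies with which a single-copy protocol succeeds on every instance with probability at least $1-\delta$. Let $N^*_{\rm na}$ be the same quantity for nonadaptive protocols. Substituting $A\le(3n)^w$ into Theorems~\ref{th:one} and \ref{th:two} and comparing with Theorem~\ref{th:lower} gives the following.

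\begin{corollary}\label{cor:sharp}
Fix $0\le p<1/2$ and let $n\to\infty$.

(a) Let $g=n$, $\delta=1/n$ and $2\le w=o(\log n)$. Then $N^*=\Theta(3^ww\log n/\eta^2)$, with absolute constants. If also $w\to\infty$, then
\begin{equation}
N^*=(1+o(1))\,\frac{3^ww\ln n}{C},
\end{equation}
and Algorithm 1 attains this. Without noise, $N^*=(1+o(1))\,3^ww\log_2n$.

(b) Let $w\ge2$ be fixed, $\delta\to0$ and $g/\delta=n^{o(1)}$. Then, up to additive $o(1)$ terms,
\begin{equation}
\frac{3^w(w-1)}{1+\beta_w}\le\frac{CN^*}{\ln n}\le3^w(w-1)+1,
\qquad
\frac{3^ww}{1+\beta_w}\le\frac{CN^*_{\rm na}}{\ln n}\le3^ww .
\end{equation}
\end{corollary}

In the regime of part (b), and for all large $w$, Algorithm 2 therefore uses fewer copies than every nonadaptive protocol. This includes classical shadows with any post-processing.

The closest earlier lower bounds concern estimating all $M$ Pauli operators of weight $w$ to accuracy $\varepsilon$ on an arbitrary state. King, Gosset, Kothari and Babbush \cite[Theorem~26]{king} proved that single-copy protocols need $\Omega(3^w/\varepsilon^2)$ copies. Chen, Gong and Ye \cite{cgy} determined the cost for any set of Pauli operators up to a factor $\log M$. Ref.~\cite[Sec.~2.4]{memory} reports that the full order $\Theta(3^w\log M/\varepsilon^2)$ has since been established, in work that we have not seen. We claim no novelty for this order of growth, or for the order of the upper bound in Theorem~\ref{th:one}. Lower bounds for estimation do not by themselves apply to Definition~\ref{def:problem}, where the input is promised to be a noisy stabilizer state. To our knowledge, the lower bound under this promise, its leading constant and exact dependence on the noise, and the distinction between $w$ and $w-1$ are new.

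\section{Technical Details: Proofs}\label{sec:proofs}

We prove Lemma~\ref{lem:test} and the two upper bounds first, and then Theorem~\ref{th:lower}.

\subsection{Proof of Lemma \ref{lem:test}}

\begin{proof}
We use Chernoff's method. Put $\alpha_0=\ln(4x/\delta)$, $\alpha_1=\ln(2g/\delta)$ and $\lambda=\sqrt{\alpha_1}/(\sqrt{\alpha_0}+\sqrt{\alpha_1})$. The threshold in \eqref{eq:test} is $e^{\alpha_0-\alpha_1}$. Let $\Phi=\frac12[(1+\eta)^{1-\lambda}+(1-\eta)^{1-\lambda}]$. By the binomial series and \eqref{eq:C},
\begin{equation}
1-\Phi=\lambda(1-\lambda)\sum_{r\ge2\text{ even}}\frac{\eta^r}{r!}\prod_{i=1}^{r-2}(i+\lambda)\ge\lambda(1-\lambda)C .
\end{equation}
Hence $(1-\pi(1-\Phi))^N\le e^{-\lambda(1-\lambda)N\pi C}\le e^{-\sqrt{\alpha_0\alpha_1}}$.

If $P\notin\cS$, then $\langle\psi|P\ket\psi\in\{0,-1\}$. Given that $P$ is visible, $y_t$ has mean at most $0$, so $(1+\eta y_t)^{1-\lambda}$ has mean at most $\Phi$. Markov's inequality for $\Lambda^{1-\lambda}$ bounds the probability of passing by
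\begin{equation}
e^{-(1-\lambda)(\alpha_0-\alpha_1)-\sqrt{\alpha_0\alpha_1}}=e^{-\alpha_0}.
\end{equation}
If $P\in\cS$ is visible, $y_t$ has mean at least $\eta$, so $(1+\eta y_t)^{-\lambda}$ has mean at most $\Phi$. Markov's inequality for $\Lambda^{-\lambda}$ bounds the probability of not passing by $e^{\lambda(\alpha_0-\alpha_1)-\sqrt{\alpha_0\alpha_1}}=e^{-\alpha_1}$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:one} and \ref{th:two}}

\begin{proof}[Proof of Theorem \ref{th:one}]
Apply Lemma~\ref{lem:test} with $\pi=3^{-w}$ and $x=A$. With probability at least $1-\delta$, all of the at most $g$ generators pass and none of the at most $2A$ candidates outside $\cS$ passes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Let $V$ be the union of the supports of the generators, so $|V|\le gw$. By symmetry, a given qubit lies in the support of at most $2Aw/n$ candidates. Thus at most $2gw^2A/n$ candidates meet $V$. By Lemma~\ref{lem:test}, with probability at least $1-\delta/2$ the first round outputs every generator, and every candidate that it outputs outside $\cS$ avoids $V$.

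Assume this event. Elements of $\cS$ are supported in $V$, so each component lies entirely inside or entirely outside $\cS$. A component inside $\cS$ contains a generator, so there are at most $g$ of these. There are at most $n$ components in all. By Lemma~\ref{lem:test} with $\pi=1$ and $x=n$, the second round classifies them all correctly with probability at least $1-\delta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

We hide one random generator. An adaptive protocol can aim each measurement at the candidates that currently look likely. We show that, until only about $n$ candidates remain, this gains at most a factor $1+\beta_w$ in information per copy.

The description of protocols and the states $(I+\eta Q)/2^n$ are standard \cite{cchl,cgy}. Lemma~\ref{lem:pure} is a variant of a result of Hinsche and Helsen \cite{hh}, and its counting of self-dual codes is in the spirit of \cite{gnw}. Lemma~\ref{lem:product} adapts the conditioning method of Brand\~ao and Harrow \cite{bh}. The subsampling in Lemma~\ref{lem:xi} follows an idea of Katz and Trevisan \cite{kt}. The sharp constant comes from Lemma~\ref{lem:info}.

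\subsubsection{Notation}

Put
\begin{equation}
K=3^w\eta^{-1}\ln n,\qquad m=\lfloor n/w\rfloor,\qquad\gamma=\sqrt{\ln K/\ln n},\qquad\epsilon=m^{-\gamma/5}.
\end{equation}
By hypothesis $\gamma\to0$ and $\ln m\sim\ln n$. Hence $K^c\epsilon\to0$ for every constant $c$. We may assume that the first term on the right of \eqref{eq:lower}, or of its nonadaptive version, is at most $1$. Then $N\le K^2$. Throughout, $n$ is large and implied constants are absolute.

Choose $w$ disjoint blocks of $m$ qubits. Let $\Omega_j$ be the set of $3m$ pairs $b=(i,\sigma)$, with $i$ a qubit of block $j$ and $\sigma\in\{X,Y,Z\}$. Let $\sigma_b$ be the corresponding single-qubit operator. For $a\in\Omega=\Omega_1\times\dots\times\Omega_w$, put
\begin{equation}
Q_a=\sigma_{a_1}\cdots\sigma_{a_w},\qquad\rho_a=(I+\eta Q_a)/2^n .
\end{equation}
We write $\E_a$ for the uniform average over $\Omega$. For functions on $\Omega_j$, the mean $\E z$, inner product $\langle z,z'\rangle$ and $L^2$ norm $\|z\|$ use the uniform probability measure.

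We will bound the average success probability over a fixed distribution of inputs, so we may take the protocol to be deterministic. As usual, POVMs have finitely many outcomes. Let $\phi_t$ be the POVM element observed at step $t$, normalized to unit trace. Let $\PP_0$ and $\E_0$ refer to a run on maximally mixed inputs. On input $\rho$, the outcomes have density $\prod_t2^n\tr(\phi_t\rho)$ with respect to $\PP_0$. The \emph{past} at step $t$ consists of the first $t-1$ outcomes. Completeness of the POVM gives $\E_0[\phi_t\mid\text{past}]=I/2^n$. By Jensen's inequality, for convex $\omega$ and Hermitian $H$ determined by the past,
\begin{equation}\label{eq:jensen}
\E_0[\omega(\tr\phi_tH)\mid\text{past}]\le2^{-n}\tr\omega(H).
\end{equation}

\subsubsection{From stabilizer states to mixed states}

\begin{lemma}\label{lem:pure}
Let $F$ be a uniformly random polynomial of degree at most two on $\mathbb F_2^\nu$, and let $\ket{\psi_F}=2^{-\nu/2}\sum_x(-1)^{F(x)}\ket x$. The outcome distribution of a single-copy protocol on $N$ copies of $\ket{\psi_F}$, averaged over $F$, is within total variation distance $N2^{4N^2-\nu/2}$ of its distribution on maximally mixed inputs.
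\end{lemma}

\begin{proof}
Write $D=2^\nu$ and $\psi_F=\ket{\psi_F}\langle\psi_F|$. We first show that, for every state $\phi$ and integer $r\ge1$,
\begin{equation}\label{eq:moment}
\E_F(D\tr\phi\psi_F)^r\le2^{2r^2}.
\end{equation}
By convexity we may take $\phi$ pure, with amplitudes $c_x$. Expand $\E_F|\sum_xc_x(-1)^{F(x)}|^{2r}$. A tuple $(x_1,\dots,x_{2r})$ contributes only if the rows of the matrix with these columns span a self-orthogonal binary code. That code lies in one of the at most $2^{2r^2}$ self-dual codes of length $2r$. Up to a permutation of columns, the matrices with rows in a given self-dual code are $(Y\,|\,YO)$, with $Y\in\mathbb F_2^{\nu\times r}$ and $O$ a fixed invertible matrix. By Cauchy--Schwarz, the sum of $\prod_i|c_{x_i}|$ over these matrices is at most $1$. This proves \eqref{eq:moment}.

Let $\ell_t(F)=\prod_{s\le t}D\tr\phi_s\psi_F$. H\"older's inequality and \eqref{eq:moment} give $\E_F\ell_t^2\le2^{8t^2}$. We have $\E_F(\ell_t-\ell_{t-1})=\tr\phi_tH$, where $H=\E_F[\ell_{t-1}(D\psi_F-I)]$. The diagonal of $H$ vanishes, and its other entries are $\E_F[\ell_{t-1}(-1)^{F(x)+F(y)}]$. The values of $F$ at any four distinct points are independent and uniform, so the functions $(-1)^{F(x)+F(y)}$ are orthonormal as $\{x,y\}$ ranges over unordered pairs. Bessel's inequality gives $\tr H^2\le2\cdot2^{8N^2}$. By \eqref{eq:jensen} on $\nu$ qubits, $\E_0|\tr\phi_tH|\le\sqrt2\,2^{4N^2-\nu/2}$. Summing over $t$ bounds the total variation distance $\frac12\E_0|\E_F\ell_N-1|$ as claimed.
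\end{proof}

Choose $a$ and $F$ uniformly, with $\nu=n-1$. Let $\cS=\{I,Q_a\}$, and let $\ket\psi$ be the image of $\ket{\psi_F}$ under a Clifford encoder for $\cS$. A candidate other than $\pm Q_a$ can stabilize $\ket\psi$ only if it acts as a nonidentity logical operator, proportional to some $X^uZ^v$. This further requires $u\ne0$ and $v=\Theta u$, where $\Theta$ is the uniformly random alternating matrix of the quadratic part of $F$. That event has probability at most $2^{2-n}$. So we obtain a valid instance except with probability $2A\cdot2^{2-n}=o(1)$.

For fixed $a$, absorb the encoder and the noise into the protocol and apply Lemma~\ref{lem:pure}, noting that $N=n^{o(1)}$. The maximally mixed logical state becomes $\rho_a$. It therefore suffices to bound the probability of identifying a uniformly random $a$ from $N$ copies of $\rho_a$.

\subsubsection{From entangled outcomes to nearly product outcomes}

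For a function $B\ge0$ on $\Omega$ and $J\subseteq[w]$, let $B^J(a_J)=\E_a[B(a)\mid a_J]$. Call $B$ \emph{spread} if
\begin{equation}
B^J\le\Gamma_J:=2m^{(1-\gamma)(|J|-1)}\quad\text{for every nonempty }J\subseteq[w].
\end{equation}
In particular, $B^{\{j\}}\le2$. Write $\Gamma=\Gamma_{[w]}$. A \emph{random pattern} $R\subseteq\bigcup_j\Omega_j$ is formed by selecting each qubit of the blocks independently with probability $\epsilon^3$ and giving it a uniformly random Pauli letter. Put $\chi_J(a)=\prod_{l\in J}3\epsilon^{-3}\mathbf 1[a_l\in R]$, which has mean $1$ over $R$.

\begin{lemma}\label{lem:sample}
Let $B$ be spread, $c:\Omega\to[-1,1]$, $j\notin J$ and $b\in\Omega_j$. Over the choice of $R$, the variable $W(b)=\E_a[Bc\chi_J\mid a_j=b]$ has mean $\E_a[Bc\mid a_j=b]$ and variance $O(w\epsilon^2)$.
\end{lemma}

\begin{proof}
The mean is immediate. For two tuples $a,a'$, let $S\subseteq J$ be the set of blocks in $J$ where they use the same qubit. The covariance of $\chi_J(a)$ and $\chi_J(a')$ vanishes if $S=\emptyset$, and otherwise has absolute value at most $(3\epsilon^{-3})^{|S|}$. For fixed $a$ and $S$,
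\begin{equation}
\E_{a'}\bigl[B(a')\mathbf 1[a'\text{ uses the qubits of }a\text{ on }S]\,\big|\,a'_j=b\bigr]\le m^{-|S|}\Gamma_{S\cup\{j\}}=2\epsilon^{5|S|}.
\end{equation}
Since $B^{\{j\}}\le2$, the variance is at most $4\sum_{S\ne\emptyset}(3\epsilon^2)^{|S|}\le4[(1+3\epsilon^2)^w-1]=O(w\epsilon^2)$.
\end{proof}

\begin{lemma}\label{lem:product}
There is a randomized map $\phi\mapsto\tilde\phi$ on states with two properties. First, $\E\tilde\phi=\cD(\phi)$ for a fixed Pauli channel $\cD$ with $\|\cD(\rho_a)-\rho_a\|_1\le w\epsilon$ for all $a$. Second, for every $\phi$ and every spread $B$,
\begin{equation}\label{eq:product}
\E\,\E_aB(a)\Bigl|\tr\tilde\phi Q_a-\prod_j\tr\tilde\phi\,\sigma_{a_j}\Bigr|=O(w\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi^{(0)}=\phi$. To obtain $\phi^{(k+1)}$ from $\phi^{(k)}$, draw a fresh random pattern, measure the selected qubits in the selected bases, condition on the outcomes, and replace those qubits by maximally mixed ones. Let $\tilde\phi=\phi^{(k)}$, with $k$ uniform on $\{0,\dots,\lceil\epsilon^{-2}\rceil-1\}$. On average, a round depolarizes each qubit of the blocks with probability $\epsilon^3$. So $k$ rounds multiply $Q_a$ by $(1-\epsilon^3)^{wk}\ge1-w\epsilon$, which gives the first property.

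Write $\langle\cdot\rangle_k$ for expectation values in $\phi^{(k)}$. Fix $j<w$ and $b\in\Omega_j$, and put $\Delta_k=\langle\sigma_b\rangle_{k+1}-\langle\sigma_b\rangle_k$. Let $\E'$ denote expectation given that round $k+1$ does not select the qubit of $b$. Then $\E'[\Delta_k\mid\phi^{(k)}]=0$, so
\begin{equation}
\E'\Delta_k^2=\E'\langle\sigma_b\rangle_{k+1}^2-\E\langle\sigma_b\rangle_k^2\le\E\langle\sigma_b\rangle_{k+1}^2-\E\langle\sigma_b\rangle_k^2+\epsilon^3 .
\end{equation}
The sum over $k$ telescopes, so the average of $\E'\Delta_k^2$ over $k$ is at most $2\epsilon^2$.

Let $J=\{j+1,\dots,w\}$ and $P=\prod_{l\in J}\sigma_{a_l}$. Form $\chi_J$ from the pattern of round $k+1$. When $\chi_J(a)\ne0$, that round observes a value $o=\pm1$ of $P$. The Born rule gives
\begin{equation}
\langle\sigma_bP\rangle_k-\langle\sigma_b\rangle_k\langle P\rangle_k=\E'[\chi_J(a)\,o\,\Delta_k\mid\phi^{(k)}].
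\end{equation}
Let $W(b)$ be as in Lemma~\ref{lem:sample} with $c=1$. It does not depend on the pattern in block $j$, so $\E'W(b)^2=O(1)$. Hence
\begin{equation}
\E\,\E_a\bigl[B\,|\langle\sigma_bP\rangle_k-\langle\sigma_b\rangle_k\langle P\rangle_k|\,\big|\,a_j=b\bigr]\le\E'[W(b)|\Delta_k|]=O\Bigl(\sqrt{\E'\Delta_k^2}\Bigr).
\end{equation}
The average over $k$ and $b$ is $O(\epsilon)$. Splitting off the factors of $Q_a$ one at a time and summing over $j$ gives \eqref{eq:product}.
\end{proof}

We use this map to refine the protocol. Suppose an outcome $\phi$ has conditional probability $\PP_0(\phi)$ given the past. Replace it by outcomes $(\phi,\tilde\phi)$ with POVM elements $2^n\PP_0(\phi)\Pr(\tilde\phi\mid\phi)\,\tilde\phi$. These elements sum to $\cD(I)=I$. Since $\cD$ is self-adjoint, the label $\phi$ is distributed as if the original POVM had been applied to $\cD(\rho_a)$. Running the original protocol on these labels changes its success probability by $O(Nw\epsilon)=o(1)$, and preserves nonadaptivity.

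From now on we analyse the refined protocol, and $\phi_t$ denotes its normalized POVM element. Put
\begin{equation}
x_t(a)=\tr\phi_tQ_a,\qquad f_t(b)=\tr\phi_t\sigma_b,\qquad\hat x_t(a)=\prod_jf_t(a_j).
\end{equation}
For every spread $B$ determined by the past, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:close}
\E_0\E_aB\,|x_t-\hat x_t|=O(w\epsilon).
\end{equation}

\subsubsection{A stopped likelihood ratio}

Let $L_0=1$. Call $a$ \emph{active} at step $t$ if $L_s^J(a_J)\le\Gamma_J$ for all $s<t$ and all nonempty $J$. Define
\begin{equation}\label{eq:L}
B_t(a)=L_{t-1}(a)\,\mathbf 1[a\text{ is active at step }t],\qquad L_t=L_{t-1}+\eta B_tx_t .
\end{equation}
Each $L_t(a)$ is a nonnegative martingale under $\PP_0$. While $a$ is active, it equals the likelihood ratio of $\rho_a$ against $I/2^n$, and afterwards it is frozen. The function $B_t$ is determined by the past. It is also spread, because $B_t^J\le L_{t-1}^J$ everywhere and $B_t^J=0$ wherever $L_{t-1}^J>\Gamma_J$.

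For $B$ on $\Omega$ and $z_j$ on $\Omega_j$, write $B[z_1,\dots,z_w]=\E_aB(a)\prod_jz_j(a_j)$. Let $\cU_{t,j}$ be the set of all functions on $\Omega_j$ of the form
\begin{equation}
u(b)=\E_a\Bigl[B_t(a)\prod_{l\ne j}z_l(a_l)\,\Big|\,a_j=b\Bigr],\qquad|z_l|\le1 .
\end{equation}
These satisfy $|u|\le2$. Let $\xi$ be the supremum of the three quantities
\begin{equation}\label{eq:xi}
\E_aB_t|x_t-\hat x_t|,\qquad|\langle f_t,u\rangle|,\qquad|\langle f_tu,f_su'\rangle|
\end{equation}
over $t\le N$, $j\le w$, $u\in\cU_{t,j}$ and, for the third, $1\le s<t$ and $u'\in\cU_{s,j}$. Because $\xi$ is a supremum, we may later choose $u$ and $u'$ after seeing all the outcomes. This is how we handle adaptivity.

\begin{lemma}\label{lem:xi}
$\E_0\xi\le K^{O(1)}\epsilon$.
\end{lemma}

\begin{proof}
There are $K^{O(1)}$ choices of $(s,t,j)$, so fix one. The first quantity is covered by \eqref{eq:close}. By multilinearity, the other two are maximized by functions $z_l$ with values $\pm1$.

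For such a $u$, apply Lemma~\ref{lem:sample} with $J=[w]\setminus\{j\}$ and $c=\prod_{l\ne j}z_l$. By Markov's inequality, some pattern $R$ has both $|R|\le3\epsilon^3n$ and $\|W-u\|=O(\sqrt w\,\epsilon)$. Clipping $W$ to $[-2,2]$ preserves this. Given $B_t$, the function $W$ is determined by $R$ and the signs $z_l$ on $R$. So $W$ lies in a set of at most $(6n+1)^{3\epsilon^3n}$ functions, and this set is determined by the past. The same holds for $u'$.

Up to an error $O(\sqrt w\,\epsilon)$, it remains to bound $\max_v|\langle f_t,v\rangle|$ over $\exp(O(\epsilon^3n\ln n))$ functions $v$, determined by the past, with $|v|\le4$. We have $\langle f_t,v\rangle=\tr\phi_tH$ for $H=(3m)^{-1}\sum_{b\in\Omega_j}v(b)\sigma_b$. This is a sum of traceless terms on $m$ distinct qubits, each of norm at most $4\sqrt3/(3m)$. By \eqref{eq:jensen}, for all real $\lambda$,
\begin{equation}
\E_0[e^{\lambda\langle f_t,v\rangle}\mid\text{past}]\le\cosh\bigl(4\sqrt3\lambda/3m\bigr)^m\le e^{3\lambda^2/m}.
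\end{equation}
The maximal inequality for sub-Gaussian variables bounds the expected maximum by $O(\sqrt{\epsilon^3n\ln n/m})\le K^{O(1)}\epsilon$.
\end{proof}

\subsubsection{The information in one copy}

Let $\Psi(y)=(1+y)\ln(1+y)-y$. On $[-1,1]$ it equals $\sum_{r\ge2}(-y)^r/(r(r-1))$.

\begin{lemma}\label{lem:info}
Uniformly over protocols and $t\le N$,
\begin{equation}
\E_0\E_aB_t\Psi(\eta x_t)\le(1+\beta_w+o(1))\,3^{-w}C .
\end{equation}
\end{lemma}

\begin{proof}
Fix all the outcomes. We write $\approx$ and $\lesssim$ for equality and inequality up to an \emph{additive} error $K^{O(1)}\xi$. For $|z_j|\le1$, Eq.~\eqref{eq:L} and the first quantity in \eqref{eq:xi} give
\begin{equation}\label{eq:expand}
L_t[z_1,\dots,z_w]\approx\prod_j\E z_j+\eta\sum_{s\le t}B_s[z_1f_s,\dots,z_wf_s].
\end{equation}
If some $z_j$ is the constant $1$, each term of the sum has the form $\langle f_s,u\rangle$ with $u\in\cU_{s,j}$. Thus, for every $0\le t\le N$,
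\begin{equation}\label{eq:indep}
L_t[z_1,\dots,z_w]\approx\prod_j\E z_j\qquad\text{whenever some }z_j\equiv1 .
\end{equation}
By scaling, this extends to functions bounded by any absolute constant.

Let $h$ be any positive even power of $f_t$. Bloch vectors have length at most one, so $h\ge0$ and $\sum_\sigma h(i,\sigma)\le1$ for each qubit $i$. On every block, therefore, $\E h\le\frac13$ and $\|h\|^2\le\frac13$. Put
\begin{equation}
v_s=(h-\tfrac13)f_s,\qquad\theta=\sqrt{2/3},\qquad\kappa=(\theta/3)^{w-2}\ge K^{-2}.
\end{equation}
By convexity, $\sum_\sigma(h(i,\sigma)-\frac13)^2\le\theta^2$. Cauchy--Schwarz on each qubit then gives $\E|v_s|\le\theta/3$, and clearly $|v_s|\le\frac23$. Replacing $hf_s$ by $v_s$ in one argument of $B_s[\cdots]$, with the other arguments bounded by $1$, changes its value by at most $\xi$.

\emph{Odd powers.} For odd $r\ge3$, take $h=f_t^{r-1}$. Since $0\le B_t\le L_{t-1}$, Eq.~\eqref{eq:indep} gives
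\begin{equation}\label{eq:odd}
|\E_aB_t\hat x_t^r|\approx|B_t[v_t,\dots,v_t]|\le\tfrac23L_{t-1}[1,|v_t|,\dots,|v_t|]\lesssim\tfrac23(\theta/3)^{w-1}=\sqrt6\,\theta^w3^{-w}.
\end{equation}

\emph{Even powers.} For even $r\ge2$, take $h=f_t^r$. By \eqref{eq:expand},
\begin{equation}\label{eq:even1}
\E_aB_t\hat x_t^r\le L_{t-1}[h,\dots,h]\lesssim3^{-w}+\eta\Sigma,\qquad\Sigma=\sum_{s<t}B_s[hf_s,hf_s,v_s,\dots,v_s].
\end{equation}
We need a bound on $\Sigma$ that does not grow with $t$. Define $u_s$ on $\Omega_1$ and $u_s'$ on $\Omega_2$ by requiring, for all $z$,
\begin{equation}
\langle z,u_s\rangle=B_s[z,hf_s,v_s,\dots,v_s],\qquad\langle z,u'_s\rangle=B_s[u_s,z,v_s,\dots,v_s].
\end{equation}
Then $u_s\in\cU_{s,1}$ and $u'_s/2\in\cU_{s,2}$. The third quantity in \eqref{eq:xi} controls cross terms, so, with all sums over $s<t$,
\begin{equation}\label{eq:orth}
\Bigl\|\sum f_su_s\Bigr\|^2\lesssim U:=\sum\|u_s\|^2,\qquad\Bigl\|\sum f_su'_s\Bigr\|^2\lesssim\sum\|u'_s\|^2 .
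\end{equation}
Using $|yy'|\le\frac\kappa2y^2+\frac1{2\kappa}y'^2$ and then \eqref{eq:indep},
\begin{align}
\|u'_s\|^2&=B_s[u_s,u'_s,v_s,\dots,v_s]\nonumber\\
&\le\frac\kappa2L_{s-1}[u_s^2,1,|v_s|,\dots,|v_s|]+\frac1{2\kappa}L_{s-1}[1,(u'_s)^2,|v_s|,\dots,|v_s|]\lesssim\frac{\kappa^2}2\|u_s\|^2+\frac12\|u'_s\|^2 .
\end{align}
Hence $\sum\|u_s'\|^2\lesssim\kappa^2U$. The definitions also give $\|u_s\|^2=\langle hf_s,u'_s\rangle$. By \eqref{eq:orth},
\begin{equation}
U=\Bigl\langle h,\sum f_su'_s\Bigr\rangle\le\frac{\kappa^2}2\|h\|^2+\frac1{2\kappa^2}\Bigl\|\sum f_su'_s\Bigr\|^2\lesssim\frac{\kappa^2}6+\frac U2 .
\end{equation}
So $U\lesssim\kappa^2/3$, and in the same way
\begin{equation}
\Sigma=\Bigl\langle h,\sum f_su_s\Bigr\rangle\le\frac\kappa2\|h\|^2+\frac1{2\kappa}\Bigl\|\sum f_su_s\Bigr\|^2\lesssim\frac\kappa3=\frac92\theta^w3^{-w}.
\end{equation}
With \eqref{eq:even1}, this gives
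\begin{equation}\label{eq:even}
\E_aB_t\hat x_t^r\lesssim\bigl(1+\tfrac92\theta^w\bigr)3^{-w}.
\end{equation}

\emph{Summing the series.} The errors in \eqref{eq:odd} and \eqref{eq:even} are uniform in $r$. The coefficients $\eta^r/(r(r-1))$ sum to $C$ over even $r\ge2$, and to at most $C$ over odd $r\ge3$. Since $\frac92+\sqrt6<7$,
\begin{equation}
\E_aB_t\Psi(\eta\hat x_t)\lesssim(1+\beta_w)3^{-w}C .
\end{equation}
Because $\int_{-1}^1\Psi'(y)^2dy<4$, we have $|\Psi(y)-\Psi(y')|\le2|y-y'|^{1/2}$. Replacing $\hat x_t$ by $x_t$ therefore costs at most $2\sqrt{2\xi}$. Now take $\E_0$. By Lemma~\ref{lem:xi}, the total error is at most $K^{O(1)}\sqrt\epsilon=o(3^{-w}C)$.
\end{proof}

\subsubsection{Completing the proof}

Let $\PP$ be the true joint law of the uniformly random $a$ and the outcomes. Let $\QQ$ be the law with density $L_N(a)$ with respect to the product of the uniform law and $\PP_0$. Let $\mathcal A$ be the event that $a$ is active at step $N+1$. The two laws agree on subsets of $\mathcal A$, so $\PP(\mathcal A^c)=\QQ(\mathcal A^c)$. On $\mathcal A$ we have $L_N(a)\le\Gamma$, and the protocol's guess is a function of the outcomes. Hence
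\begin{equation}\label{eq:split}
\PP(\text{success})\le\frac\Gamma{|\Omega|}+\QQ(\mathcal A^c)\le\frac1m+\QQ\bigl(L_N(a)>\Gamma\bigr)+\sum_{\emptyset\ne J\subsetneq[w]}\QQ\Bigl(\max_{s\le N}L_s^J(a_J)>\Gamma_J\Bigr).
\end{equation}
Here we used that $L_s(a)$ is frozen once it exceeds $\Gamma$.

Consider a term of the last sum, and fix $a_J$. The martingale $L^J_t(a_J)$ has increments $\eta\tr\phi_tH$, where $H=\E_a[B_t(a)Q_a\mid a_J]$. Distinct Pauli operators are orthogonal, and $B_t^2\le\Gamma L_{t-1}$. So \eqref{eq:jensen} gives
\begin{equation}
\E_0(L_N^J-1)^2\le\sum_t(3m)^{|J|-w}\,\E_0\E_a[B_t^2\mid a_J]\le N\Gamma m^{|J|-w}.
\end{equation}
Let $T$ be the first time that $L_t^J>\Gamma_J$, or $N$ if there is none. For $y\ge\Gamma_J\ge2$ we have $y\le4(y-1)^2/\Gamma_J$. By optional stopping, the term equals
\begin{equation}
\E_a\E_0\bigl[L_T^J\,\mathbf 1[L_T^J>\Gamma_J]\bigr]\le\frac{4N\Gamma m^{|J|-w}}{\Gamma_J}=4Nm^{-\gamma(w-|J|)}\le4N\epsilon^5 .
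\end{equation}
The sum over $J$ in \eqref{eq:split} is therefore $o(1)$.

For the remaining term, $\E_0[x_t(a)\mid\text{past}]=0$ and \eqref{eq:L} give
\begin{equation}
\E_0\E_aL_N\ln L_N=\sum_{t=1}^N\E_0\E_aB_t\Psi(\eta x_t).
\end{equation}
Since $y\ln y\ge-1$, Lemma~\ref{lem:info} yields
\begin{equation}
\QQ\bigl(L_N(a)>\Gamma\bigr)\le\frac{N(1+\beta_w+o(1))3^{-w}C+1}{\ln\Gamma}.
\end{equation}
As $\ln\Gamma\sim(w-1)\ln n$, this proves \eqref{eq:lower}.

For a nonadaptive protocol, the outcomes are independent given $a$. Their mutual information with $a$ is at most the average relative entropy to $\PP_0$, which is $\sum_t\E_0\E_a\Psi(\eta x_t)$. Each POVM can be viewed as the first step of a protocol, where $B_1\equiv1$. So Lemma~\ref{lem:info} bounds the sum by $N(1+\beta_w+o(1))3^{-w}C$. Fano's inequality, with $\ln|\Omega|\sim w\ln n$, gives \eqref{eq:lower} with $w$ in place of $w-1$. \qed

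\section{Conclusions}

Learning a stabilizer code with weight-$w$ generators from single copies takes $(1+o(1))3^ww\ln n/C$ noisy codewords in the worst case, when $w\to\infty$ and $w=o(\log n)$. Random product measurements with a likelihood-ratio test attain this value, and entangling gates and adaptivity cannot improve its leading constant. When the code has few generators, adaptivity replaces $w$ by $w-1$, and any further relative gain is exponentially small in $w$.

Two questions remain open. For fixed $w$ and $g$ proportional to $n$, our bounds differ by a factor $1+O(w^{-1/2})$. Also, our lower bound is a worst case over the class considered in \cite{lto}, namely all codes with low-weight generators, and its hard instances have a single generator. We do not know whether a promise of large distance lowers the cost.

\end{document}
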